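\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}

\title{Minimax Estimation of the Number of Components of\\
Non-parametric Multivariate Finite Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample size needed to estimate the number $M$ of components
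of a non-parametric mixture of $K$ conditionally independent variables.
Suppose that, after each variable is grouped into $D$ cells, any two components
are at total variation distance at least $\Delta$ on at least $2M-2$ variables.
With one variable fewer, $M$ need not be identified. For fixed $K$ and weights
bounded below, we show that a sample size of order
$D\Delta^{-4}+\Delta^{-(4M-4)}\log(1/\delta)$ is necessary and sufficient to
recover $M$ with probability $1-\delta$. The estimator thresholds the singular
values of small matrices of learned features, and runs in polynomial time.
Like that of Kwon and Mbakop, it is a lower confidence bound for $M$ at every
sample size and is consistent under linear independence. For $\alpha$-H\"older
densities, the minimax separation is
$N^{-\alpha/(4\alpha+1)}+N^{-1/(4M-4)}$, and the resolution can be chosen from
the data at the cost of a $\log\log N$ term.
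\end{abstract}

\section{Introduction}

Fitting a finite mixture requires a choice of the number of components, and
that choice is hardest when nothing is assumed about their shape. We study it
in the model where the analyst has $N$ independent copies of
$X=(X^1,\dots,X^K)$, $K\ge2$, with law
\begin{equation}\label{mix}
\sum_{m=1}^M\pi_mF_m,\qquad F_m=F_m^1\otimes\cdots\otimes F_m^K,\qquad \pi_m>0.
\end{equation}
The marginals $F_m^k$ are unrestricted. Allman, Matias and Rhodes \cite{AMR}
identify this model under linear independence of the marginals. Kasahara and
Shimotsu \cite{KS} estimate a lower bound on $M$ from a contingency table, and
Du Roy de Chaumaray and Marbac \cite{DM} prove the consistency of a penalized
likelihood estimator.

Our starting point is Theorem 3.1 of Kwon and Mbakop \cite{KM}. Their estimator
thresholds the singular values of a kernel estimate of an integral operator.
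It exceeds $M$ with small probability, and it finds the rank of the operator
when the last nonzero singular value is more than twice the threshold. That
theorem does not say how many observations the problem requires, and it leaves
the choice of bandwidth open.

This paper determines the required sample size. Let each variable be resolved
into $D$ cells, and let any two components differ by $\Delta$ on at least
$2M-2$ variables, which may depend on the pair. We construct an estimator that
is correct with probability $1-\delta$ once $N$ is a large enough multiple of
\begin{equation}\label{rate}
\frac{D}{\Delta^4}+\frac{\log(1/\delta)}{\Delta^{4M-4}},
\end{equation}
and we prove a matching lower bound. At the same resolution, the condition of
\cite{KM} can call for $(D^2/\Delta^4)^{M-1}\log(1/\delta)$ observations
(Section \ref{secKM}). In \eqref{rate} the cost of not knowing the densities is
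additive, and its exponents do not depend on $M$. For three Lipschitz
components and four variables, $\Delta^{-12}$ becomes $\Delta^{-8}$, which is
also what a parametric submodel requires.

The closest result is that of Gassiat and Naulet \cite{GN}, for Gaussian
location mixtures with known covariance. They obtain \eqref{rate} with the
dimension in place of $D$, and also track the dependence on $M$ and on the
weights. Doss, Wu, Yang and Zhou \cite{DWYZ} found a similar two-term rate for
the mixing measure. We borrow from these papers the plan of reducing the
dimension first, and the design of the lower bounds. For mixtures of products,
Gordon, Jahn, Mazaheri, Rabani and Schulman \cite{GJ} bound the $M$th singular
value of a moment matrix below by a multiple of $\Delta^{2M-2}$, given one
feature per variable that separates all the components. Jain and Orlitsky
\cite{JO} and Chhor, Klopp and Tsybakov \cite{CKT} show that low-rank bivariate
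laws can be learned from a number of observations essentially linear in $D$.

The new difficulty is that good features cannot always be found with the sample
size \eqref{rate}. In a Gaussian mixture, second moments reveal every relevant
direction. In \eqref{mix}, a variable can be indispensable and yet independent
of each other variable (Remark \ref{remex}). We handle such variables with two
arguments. Stopped random walks produce bounded features that are mostly noise
but carry a small signal in the right direction. An exchange argument then
shows that these weak features can be combined without losing any power of
$\Delta$.

Section \ref{secMI} treats identification. Section \ref{secE} gives the
estimator, its guarantees and the lower bound. Section \ref{secC} concludes,
and the proofs are collected in Section \ref{secP}.

\medskip\noindent\textbf{Notation.} We write $|y|$ and $|y|_1$ for the Euclidean
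and $\ell_1$ norms, $y\circ z$ for the entrywise product, and $\one$ for the
vector of ones. The singular values of a matrix are
$\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The absolutely convex hull
of $h_1,\dots,h_r$ is $\{\sum a_ih_i:|a|_1\le1\}$. For a function $h$, possibly
built from the data, $E[h]$ is its integral under the law \eqref{mix}.

\section{Model and identification}\label{secMI}

\subsection{Rank and separation}

Each $X^k$ takes values in a Borel subset of a Euclidean space, and no density
is assumed. For a nonempty proper subset $A$ of $\{1,\dots,K\}$, consider the
bilinear form $(h,h')\mapsto E[hh']$, where $h$ and $h'$ are bounded functions
of the variables in $A$ and in $A^c$. Let $R$ be the largest rank of these
forms. When $K=2$ and the density is square integrable, $R$ is the rank of the
operator of \cite{KM}.

\begin{assumption}[Linear independence]\label{LI}
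For at least two values of $k$, the laws $F_1^k,\dots,F_M^k$ are linearly
independent.
\end{assumption}

\begin{assumption}[Pairwise separation]\label{PS}
For all $m\ne m'$, we have $F_m^k\ne F_{m'}^k$ for at least $2M-2$ values of $k$.
\end{assumption}

The first is the main assumption of \cite{KM}. The two coincide for $M=2$, and
neither implies the other for $M\ge3$. The next proposition is essentially
known; see Gordon and Schulman \cite{GS} and Lovitz and Petrov \cite{LP}.

\begin{proposition}\label{propid}
We have $R\le M$, with equality under either assumption. In that case no
representation \eqref{mix} has fewer components. For every $M\ge2$, there is a
mixture whose $M$ components differ pairwise on $2M-3$ variables and which has
a representation with $M-1$ components.
\end{proposition}

To quantify the assumptions, fix for each variable a nested sequence of Borel
partitions that generates the Borel sets and has at most $2^j$ cells at level
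$j\ge1$. On $[0,1]$ we use dyadic intervals. At a given level $j$, a
\emph{feature} of $X^k$ is a function of $X^k$ that is constant on cells and
has values in $[-1,1]$. Let $\cS_k$ be the set of these features, and put
\[
\gamma_j=\max_{k\ne l}\ \max_{f_1,\dots,f_R\in\cS_k}\ \max_{g_1,\dots,g_R\in\cS_l}
\sigma_R\big((E[f_ig_{i'}])_{i,i'}\big).
\]
Let $d_j(F_m^k,F_{m'}^k)$ be the largest difference between the probabilities
that the two laws give to a union of cells. It increases to their total
variation distance as $j\to\infty$. The mixture is
\emph{$(L,\Delta)$-separated at level $j$} if, for all $m\ne m'$, we have
$d_j(F_m^k,F_{m'}^k)\ge\Delta$ for at least $L$ values of $k$.

\subsection{Connection to the approach of Kwon and Mbakop}\label{secKM}

This subsection compares orders of magnitude and is not used in the proofs.
For $K$ scalar continuous variables and bandwidth $1/D$, the threshold of
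\cite{KM} bounds a Hilbert--Schmidt error and has order
$(D^K\log(1/\delta)/N)^{1/2}$. For $K=2$ their condition therefore reads
$N\sigma_R^2\gtrsim D^2\log(1/\delta)$, where $\sigma_R$ is the last nonzero
singular value of the smoothed operator. At one level with $2^j=D$, ours reads
$N\gamma_j^2\gtrsim D+\log(1/\delta)$. If the singular functions of the
histogram operator are bounded by $\Lambda$, then $\gamma_j$ is at least
$\Lambda^{-2}$ times its $R$th singular value.

Under Assumption \ref{PS}, their method applies to two groups of $M-1$
variables. The $M$th singular value can be of order $\Delta^{2M-2}$, which leads
to the sample size $(D^2/\Delta^4)^{M-1}\log(1/\delta)$ quoted above. What we
gain under this assumption is thus the sample size, since consistency already
follows from their approach.

\section{Estimation}\label{secE}

Fix $0<\delta\le1/4$ and a nonempty set of levels
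$\cJ\subset\{1,\dots,\lfloor\log_2N\rfloor\}$. The default is to use all of
them. Assume $N\ge2K^2+2$, and put
\[
t=\log(|\cJ|/\delta),\qquad n=\lfloor N/(2K^2+2)\rfloor.
\]
Form $2K^2+2$ disjoint subsamples of size $n$.

For each candidate $m\in\{2,\dots,N\}$ and each $j\in\cJ$, Sections
\ref{secinit} and \ref{secref} construct finite lists $\cF_k$ of features in
$\cS_k$. The lists contain the constant $1$ and do not use the last subsample.
Let $\cH(A)$ be the list of products $\prod_{k\in A}f_k$ with $f_k\in\cF_k$.
For nonempty proper $A$, define the matrix
\[
T_A=(E[hh'])_{h\in\cH(A),\,h'\in\cH(A^c)},
\]
and let $\hat T_A$ be its empirical version on the last subsample. It has
$q=\prod_k|\cF_k|$ entries, and $q$ is bounded in terms of $K$ and $m$. The
dependence of these objects on $(m,j)$ is left implicit. Set
\begin{equation}\label{est}
\begin{gathered}
\tau_{m,j}=\sqrt{2q\,(t+\log(2qm^2))/n},\\
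\widehat M=\max\{m:\ \sigma_m(\hat T_A)>\tau_{m,j}\text{ for some }j\in\cJ
\text{ and some }A\},
\end{gathered}
\end{equation}
with $\widehat M=1$ if the set is empty. The estimator uses no information
about $M$, the weights or the separation.

\begin{theorem}\label{main}
Suppose that \eqref{mix} holds. Constants depend only on their subscripts.
\begin{enumerate}
\item[(i)] $P(\widehat M\le R)\ge1-\delta$.
\item[(ii)] If $N\gamma_j^2\ge C_{K,R}\,(2^j+t)$ for some $j\in\cJ$, then
$P(\widehat M=R)\ge1-2\delta$.
\item[(iii)] Let $M\ge2$, $\min_m\pi_m\ge w>0$ and $\Delta>0$. If the mixture is
$(2M-2,\Delta)$-separated at a level $j\in\cJ$ and
\begin{equation}\label{size}
N\ge C_{K,w}\left(\frac{2^j}{\Delta^4}+\frac{t}{\Delta^{4M-4}}\right),
\end{equation}
then $P(\widehat M=M)\ge1-2\delta$. If $M=2$, or if the mixture is
$(3M-3,\Delta)$-separated at that level, one can take $C_{K,w}=C_K/w^2$.
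\end{enumerate}
With the default $\cJ$, if $\delta\to0$ and $\log(1/\delta)=o(N)$, then
$\widehat M$ is consistent for $M$ under Assumption \ref{LI} or \ref{PS}. For
$K=2$ it is always consistent for $R$.
\end{theorem}

Part (iii) is the main result. Part (ii) is the counterpart, for the rank, of
the learning bounds in \cite{JO,CKT}.

\begin{remark}
For very peaked densities, the condition in (ii) need not follow from that of
\cite{KM}. The maximum of the two estimators has both recovery guarantees, with
the error probabilities added.
\end{remark}

\subsection{Computation of the initial features}\label{secinit}

Write $D=2^j$ and fix $k$. We use Gaussian elimination with approximate
complete pivoting, also called cross approximation (see Bebendorf \cite{Be}).
For $f\in\cS_k$ and $g\in\bigcup_{l\ne k}\cS_l$, let $Q_0(f,g)$ be the mean of
$fg$ on the first subsample. Let $\|Q\|$ be the maximum of $|Q(f,g)|$ over such
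pairs. For $i=1,\dots,m$, stopping if $Q_{i-1}=0$, choose a pair $(f_i,g_i)$
with $|Q_{i-1}(f_i,g_i)|\ge\kappa\|Q_{i-1}\|$ and set
\[
Q_i(f,g)=Q_{i-1}(f,g)-\frac{Q_{i-1}(f,g_i)\,Q_{i-1}(f_i,g)}{Q_{i-1}(f_i,g_i)}.
\]
The initial list $\cF_k$ consists of $1$ and the $f_i$. Here $\kappa>0$ is the
absolute constant of Alon and Naor \cite{AN}. Given a matrix, their
deterministic polynomial-time algorithm finds sign vectors at which its
bilinear form is at least $\kappa$ times the maximum over sign vectors.

\begin{proposition}\label{propinit}
Let $m=R$. There is $C_0=C_0(K,R)\ge1$ such that, with probability at least
$1-\delta/2$, the following holds. For every $k$ and $f\in\cS_k$, there is $a$
with $|a|_1\le C_0$ and
\[
\Big|E\Big[\Big(f-\sum_ia_if_i\Big)g\Big]\Big|\le C_0\,\epsilon
\quad\text{for all }g\in\bigcup_{l\ne k}\cS_l,
\qquad\text{where }\epsilon=\sqrt{(D+t)/n}.
\]
\end{proposition}

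\begin{remark}\label{remex}
Pairs of variables do not always reveal enough. Take $M=3$, $K=4$, equal
weights, and bounded nonzero functions $\psi_k$ on $[0,1]$ with integral zero.
Let the conditional densities be $1+\Delta\theta_m\psi_k$ for $k\le3$ and
$1+\Delta\theta'_m\psi_4$ for $k=4$, where $\theta=(-3,1,2)$ and
$\theta'=(1,-5,4)$. The vectors $\one,\theta,\theta'$ are orthogonal, so $X^4$
is independent of each other variable. Yet $X^4$ is needed. Three moments of
$\theta$ can be matched by a two-point law, so $(X^1,X^2,X^3)$ is a
two-component mixture.
\end{remark}

\subsection{Computation of the refined features}\label{secref}

If $3\le m\le K/2+1$, we enlarge the lists in $m^2$ rounds, each using two new
subsamples. For other $m$ the initial lists are final. Put
\[
b=\max\Big\{1,\ \big\lfloor\min\{(n/D)^{1/2},(n/t)^{1/4}\}\big\rfloor\Big\}.
\]
In each round do the following for every $k$. Let $h=(h_1,\dots,h_r)$ be the
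list $\cH(\{k\}^c)$ at the start of the round, and let $x$ range over the cells
of $X^k$.
\begin{enumerate}
\item On the first subsample of the round, compute the mean
$\hat\mu(x)\in\R^r$ of $h\,1\{X^k\in x\}$. Define the norm
$|a|_*=|a|_1+b\sum_x|a\cdot\hat\mu(x)|$. Choose $a_1,\dots,a_r$ in its unit
ball so that every point of the ball is a combination of them with coefficients
in $[-2,2]$. Put $H=r^{-1/2}(a_1\cdot h,\dots,a_r\cdot h)$, so that $|H|\le1$.
\item On the second subsample, let $n_x$ observations have $X^k\in x$. If
$n_x<b$, set $f(x)=0$. Otherwise divide them, in their original order, into
$J_x=\lfloor n_x/\ell_x\rfloor$ batches of size $\ell_x=\min(n_x,b^2)$,
discarding any remainder. In each batch, add up the vectors $H(X_i)$ until the
sum has norm at least $b$ or the batch is exhausted. Let $f(x)\in\R^r$ be the
average of the stopped sums, divided by $2b$.
\item Append the $r$ coordinates of $f$ to $\cF_k$. They are features, because
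a stopped sum has norm at most $b+1\le2b$.
\end{enumerate}
By Wald's identity, a stopped sum has mean exactly proportional to the
conditional mean of $H$ in its cell. Truncating the full sum would not preserve
this proportionality, which we need because the signal is far below the noise.

\begin{proposition}\label{propref}
Fix a round and a variable $k$, and condition on the earlier subsamples. Let
$\eta=\sqrt{t/n}+e^{-b/8}$. There are $c,C>0$, depending only on $K$, such that
if $b\ge C$, then the following holds with probability at least
$1-\delta/(2K^3)$. There is a set $G$ of cells, whose union has probability at
least $1-C/b$, such that every $g$ in the absolutely convex hull of
$h_1,\dots,h_r$ satisfies
\[
\max_{i\le r}|E[gf_i]|\ge c\min(s,bs^2)-C\eta,
\qquad s=\sum_{x\in G}\big|E[g\,1\{X^k\in x\}]\big|.
\]
Here $f_1,\dots,f_r$ are the new features.
\end{proposition}

The vectors $a_i$ form an approximate barycentric spanner, which the algorithm
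of Awerbuch and Kleinberg \cite{AK} finds with $O(r^2\log r)$ linear programs
over the ball. Given the cells of the observations, $\widehat M$ can therefore
be computed in time polynomial in $N$ for fixed $K$.

\subsection{Optimality}

\begin{theorem}\label{lower}
Let $M\ge2$ and $K\ge2M-2$. There is $c_K>0$ with the following property. Let
$j\ge1$, $w,\Delta\in(0,c_K]$ and $\delta\le1/8$. Suppose that an estimator is
correct with probability at least $1-\delta$ for every mixture on $[0,1]^K$
that has $M-1$ or $M$ components, has weights at least $w$, and is
$(K,\Delta)$-separated at level $j$. Then
\[
N\ge\frac{c_K}{w^2}\left(\frac{2^j}{\Delta^4}
+\frac{\log(1/\delta)}{\Delta^{4M-4}}\right).
\]
\end{theorem}

Thus \eqref{size}, with $\cJ=\{j\}$, is optimal in $j$, $\Delta$ and $\delta$,
even among mixtures in which every variable separates every pair. The factor
$w^{-2}$ in Theorem \ref{main}(iii) is also optimal.

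\begin{corollary}\label{cor}
Fix $M\ge2$, $K\ge2M-2$, $0<w\le c_K$ and $0<\alpha\le1$. Consider mixtures on
$[0,1]^K$ with at most $M$ components, weights at least $w$, and marginal
component densities satisfying $|f(u)-f(v)|\le4|u-v|^\alpha$. Suppose that any
two components are at total variation distance at least $\Delta$ on at least
$2M-2$ variables. For $\Delta\le c_K$ and $\delta\le1/8$, the smallest $N$ at
which some estimator is correct with probability $1-\delta$ throughout this
class has order
\[
\Delta^{-4-1/\alpha}+\Delta^{-(4M-4)}\log(1/\delta).
\]
With the default $\cJ$, which uses neither $\alpha$ nor $\Delta$, the estimator
attains this bound with $\log(1/\delta)$ replaced by
$\log(1/\delta)+\log\log N$.
\end{corollary}

For $M\ge3$ and $\alpha\ge1/(4M-8)$, the second term dominates. That term is
already necessary in a parametric submodel, so not knowing the densities then
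costs only a constant factor.

\section{Conclusion}\label{secC}

Singular value thresholding attains the minimax sample size \eqref{rate} when it
is applied to suitably learned features. It does so with the smallest number of
separating variables that guarantees identification. Our constants grow quickly
with $K$, and we have not studied the numerical performance of the method. We
have not determined the dependence on $w$ when $M\ge3$ and fewer than $3M-3$
variables separate some pair. We also do not know whether the $\log\log N$ cost
of adaptation is necessary.

\section{Proofs}\label{secP}

For bounded $h$, let $\phi(h)=(\int h\,dF_m)_{m\le M}\in\R^M$. Put
$\langle y,z\rangle=\sum_m\pi_my_mz_m$ and $\|y\|^2=\langle y,y\rangle$. If $h$
and $h'$ depend on disjoint sets of variables, then
\begin{equation}\label{fact}
\phi(hh')=\phi(h)\circ\phi(h'),\qquad E[hh']=\langle\phi(h),\phi(h')\rangle.
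\end{equation}
Given lists $\cF_k$ containing $1$, let $U(B)$ be the absolutely convex hull of
$\{\phi(h):h\in\cH(B)\}$. It increases with $B$ and with the lists. For a
subspace $W$ of $\R^M$, write $W[\rho]=\{y\in W:|y|\le\rho\}$.

If $A$ and $B$ are disjoint and nonempty, then
\begin{equation}\label{sv}
U(A)\supset\R^M[\rho]\ \text{ and }\ U(B)\supset\R^M[\rho]
\quad\Longrightarrow\quad\sigma_M(T_A)\ge\rho^2\min_m\pi_m.
\end{equation}
Indeed, $T_A=\Phi_A\,\mathrm{diag}(\pi)\,\Phi_{A^c}^\top$, where $\Phi_A$ has
rows $\phi(h)$, $h\in\cH(A)$. The inclusions give $|\Phi_Ay|\ge\rho|y|$ and
$|\Phi_{A^c}y|\ge\rho|y|$ for all $y$.

The next lemma is a quantitative form of the dimension-growth argument of
\cite{GS}.

\begin{lemma}\label{grow}
Let $0<\zeta\le1$. Say that variable $k$ \emph{detects} the pair $(m,m')$ if
$|\phi(f)_m-\phi(f)_{m'}|\ge\zeta$ for some $f\in\cF_k$.
\begin{enumerate}
\item[(a)] For every proper subspace $W$ containing $\one$, there is a pair
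$m\ne m'$ with the following property. If $U(B)\supset W[\rho]$ and $k\notin B$
detects the pair, then $U(B\cup\{k\})\supset W^+[\rho\zeta/(8M^2)]$ for some
$W^+\supset W$ of dimension $\dim W+1$.
\item[(b)] If every pair is detected by at least $M-1$ variables of a set $V$,
then some $A\subset V$ with $|A|=M-1$ satisfies
$U(A)\supset\R^M[(\zeta/(8M^2))^{M-1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto the orthogonal complement of $W$.
Its trace is at least $1$, so $\Pi_{mm}\ge1/M$ for some $m$. Since $\Pi\one=0$,
some $m'\ne m$ has $|\Pi_{mm'}|\ge1/M^2$. Let $f$ detect this pair, and put
$Y=\mathrm{diag}(\phi(f))$. The matrix
\[
Y\Pi-\Pi Y=(I-\Pi)Y\Pi-\Pi Y(I-\Pi)
\]
has an entry of modulus at least $\zeta/M^2$. The two terms on the right are
transposes of each other. Hence there is $y\in W$ with $|y|=1$ and
$|\Pi Yy|\ge\zeta/(2M^2)$.

By \eqref{fact}, $\rho Yy\in U(B\cup\{k\})$. Also $\rho(I-\Pi)Yy\in W[\rho]$.
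So $U(B\cup\{k\})$ contains $\pm\rho\,\Pi Yy/2$. Averaging with $W[\rho]$ gives
(a), with $W^+=W+\R\,\Pi Yy$. For (b), apply (a) $M-1$ times, starting from
$B=\emptyset$, $W=\R\one$ and $\rho=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{propid}]
Equation \eqref{fact} gives $R\le M$ for every representation. Under Assumption
\ref{LI}, the vectors $\phi(f)$ span $\R^M$ for each of two variables, so the
form for that pair of variables has rank $M$. Under Assumption \ref{PS} with
$M\ge2$, put in the lists indicators of events that distinguish the marginals.
Lemma \ref{grow}(b) gives a set $A$, and a second application gives a set in
$A^c$. Then \eqref{sv} gives $R=M$. The example with $2M-3$ variables is
constructed in the proof of Theorem \ref{lower}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{propinit}]
Constants depend on $K$ and $R$. The maximum of $|Q_0(f,g)-E[fg]|$, over all
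$k$, $f$ and $g$, is attained at one of at most $K^24^D$ pairs of sign-valued
features. By Hoeffding's inequality it is at most $C\epsilon$ with probability
at least $1-\delta/2$. Work on this event.

The multipliers in the elimination have modulus at most $1/\kappa$. By
induction, $\|Q_i\|\le(1+1/\kappa)\|Q_{i-1}\|$, and the last residual evaluated
at $(f,\cdot)$ equals $Q_0(f-\sum a_if_i,\cdot)$ with $|a|_1\le C$. It remains
to bound the norm of that residual by $C\epsilon$.

If it is not zero, it is $Q_R$, and we take one more pivot. The matrix
$(Q_0(f_i,g_{i'}))_{i,i'\le R+1}$ factors as
$L_1\,\mathrm{diag}(Q_{i-1}(f_i,g_i))\,L_2^\top$, where $L_1$ and $L_2$ are unit
lower triangular with entries bounded by $1/\kappa$. Every pivot has modulus at
least $c\|Q_R\|$, so the smallest singular value of this matrix is at least
$c\|Q_R\|$. Its population version has rank at most $R$. Hence
$\|Q_R\|\le C\epsilon$.
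\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{propref}]
Constants depend only on $K$, which bounds $r$. We use three events, each
arranged to fail with probability at most $\delta/(6K^3)$. As $b\ge2$, we have
\[
D/n\le b^{-2},\qquad tb^2/n\le\eta\le Cb^{-2}.
\]
Let $p(x)=P(X^k\in x)$, ignoring null cells, and let $\theta(x)$ be the
conditional mean of $H$ given $X^k\in x$.

\emph{The change of basis.} By Hoeffding's inequality and a union bound over
$2^D$ sign vectors, we may assume that
$\sum_x|\hat\mu_i(x)-E[h_i1\{X^k\in x\}]|\le C/b$ for all $i$. The definition
of $|\cdot|_*$ then gives
\begin{equation}\label{white}
\sum_xp(x)|\theta(x)|\le C/b.
\end{equation}
It also shows that every $g=a\cdot h$ with $|a|_1\le1$ can be written as
\begin{equation}\label{coef}
g=u\cdot H,\qquad |u|\le2r|a|_*\le C\Big(1+b\sum_x\big|E[g\,1\{X^k\in x\}]\big|\Big).
\end{equation}

\emph{The cell counts.} Let
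\[
G=\{x:n_x\ge\max(b,np(x)/2)\},\qquad\cB=\{x:np(x)>2b,\ n_x<np(x)/2\}.
\]
For a set $S$ of cells with $np(x)>2b$, the Chernoff bound gives
$P(\cB=S)\le e^{-np(S)/8}$. The mean of $e^{np(\cB)/16}$ is therefore at most
\[
\sum_Se^{-np(S)/16}\le(1+e^{-b/8})^D\le\exp(De^{-b/8}).
\]
By Markov's inequality we may assume that
$p(\cB)\le C(t+De^{-b/8})/n\le C\eta$. A cell outside $G\cup\cB$ has
$np(x)\le2b$ and $n_x<b$, so $f(x)=0$ there. Thus
$p(G^c)\le2bD/n+C\eta\le C/b$, and \eqref{coef} gives $|u|\le C(1+bs)$.

\emph{The stopped sums.} Condition also on the cells of the values $X_i^k$ in
the second subsample. The batches are then independent. In a batch of a cell
$x\in G$, the vectors are i.i.d.\ with mean $\theta(x)$. Let $S_i$ be their
partial sums and $\nu$ the stopping time. By Wald's identity, $f(x)$ has
conditional mean $\beta_x\theta(x)$, where $\beta_x$ is the conditional mean of
$\nu/(2b)$. Since $\nu\ge b$, we have $\beta_x\ge1/2$.

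Let $i_0=\lfloor\min\{\ell_x/8,\ b/(2|\theta(x)|)\}\rfloor$. By Kolmogorov's
maximal inequality, $\max_{i\le i_0}|S_i-i\theta(x)|<b/2$ with probability at
least $1-4i_0/b^2\ge1/2$. In that case $\nu\ge i_0+1$. Hence
\[
1/\beta_x\le32b/n_x+32/b+8|\theta(x)|.
\]
With \eqref{white} and $n_x\ge np(x)/2$, this gives
$\sum_{x\in G}p(x)/\beta_x\le C/b$. Define
\[
\Sigma=\sum_{x\in G}p(x)\beta_x\theta(x)\theta(x)^\top,\qquad
\Xi=\sum_{x\in G}p(x)\theta(x)\big(f(x)-\beta_x\theta(x)\big)^\top.
\]
Since $s=\sum_{x\in G}p(x)|u\cdot\theta(x)|$, the Cauchy--Schwarz inequality
gives $u^\top\Sigma u\ge cbs^2$.

On $G$ we have $J_x\ge n_x/(2b^2)$, so $p(x)/J_x\le4b^2/n$. For fixed $v$,
Hoeffding's inequality bounds each coordinate of $v^\top\Xi$, with the required
probability, by
\[
C\Big(t\sum_{x\in G}\frac{p(x)^2(v\cdot\theta(x))^2}{J_x}\Big)^{1/2}
\le C(\eta\,v^\top\Sigma v)^{1/2}.
\]
The matrix $\Sigma$ is fixed by our conditioning. Apply the bound to its $r$
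orthonormal eigenvectors. By linearity, for all $u$ simultaneously,
\[
|u^\top\Xi u|\le C|u|(\eta\,u^\top\Sigma u)^{1/2}
\le\tfrac12u^\top\Sigma u+C\eta|u|^2.
\]

\emph{Conclusion.} The cells of $G$ contribute $u^\top(\Sigma+\Xi)u$ to
$E[g\,(u\cdot f)]$. Those of $\cB$ contribute at most $p(\cB)|u|^2$ in modulus.
Hence $E[g\,(u\cdot f)]\ge cbs^2-C\eta|u|^2$. Using $|u|\le C(1+bs)$, we get
\[
\max_i|E[gf_i]|\ge\frac{cbs^2}{1+bs}-C\eta(1+bs).
\]
If $bs\le1$, this is the claim. If $bs>1$, the right side is at least
$(c/2-2C\eta b)s$. Since $\eta\le Cb^{-2}$, this is at least $cs/4$ for large $b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
\emph{Part (i).} Condition on all but the last subsample. For given $(m,j)$, the
matrices $\hat T_A$ are rearrangements of the same $q$ averages. By Hoeffding's
inequality, with probability at least $1-\delta/(|\cJ|m^2)$, all these averages
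are within $\tau_{m,j}/\sqrt q$ of their means. So, on an event $\Omega$ of
probability at least $1-\delta$, every $\hat T_A-T_A$ has operator norm at most
$\tau_{m,j}$. Each $T_A$ has rank at most $R$. By Weyl's inequality, on $\Omega$
we have $\widehat M\le R$, and
\begin{equation}\label{suff}
\widehat M=R\quad\text{if }\ \sigma_R(T_A)>2\tau_{R,j}\ \text{ for $m=R$ and
some $j$ and $A$.}
\end{equation}
The case $R=1$ is now settled. From here on $m=R\ge2$, so that
$\tau_{R,j}\le C_{K,R}\sqrt{t/n}$. We work on $\Omega$ and on the event of
Proposition \ref{propinit}.

\medskip\emph{Part (ii).} Take features of $X^k$ and $X^l$ that attain
$\gamma_j$. Replace them, first on one side and then on the other, by the
combinations of initial features given by Proposition \ref{propinit}. Each
entry of their moment matrix changes by at most $C\epsilon$. The new matrix is
$L_1T'L_2^\top$, where $L_1$ and $L_2$ have norm at most $C$ and $T'$ is a
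submatrix of $T_{\{k\}}$. Thus $\sigma_R(T_{\{k\}})\ge c\gamma_j-C\epsilon$, and
\eqref{suff} applies.

\medskip\emph{Part (iii).} Here $R=M\le K/2+1$ and $\Delta\le1$. If $M=2$, use
the constant $1$ and the indicator of a separating event for each of two
variables. Their moment matrix has norm at most $2$ and determinant of modulus
at least $\pi_1\pi_2\Delta^2$. So $\gamma_j\ge w\Delta^2/4$, and (ii) applies.
Assume now that $M\ge3$.

\smallskip\emph{Step 1: exceptional variables.} In Steps 1 and 2, constants
depend only on $K$. Take $\zeta=\Delta/(2C_0)$ in Lemma \ref{grow}. Call $k$
\emph{ordinary} if its initial features detect every pair with
$d_j(F_m^k,F_{m'}^k)\ge\Delta$. Let $\cE$ be the set of the other variables,
which we call \emph{exceptional}.

For $k\in\cE$, take such a pair that is not detected, and an indicator
$f\in\cS_k$ whose means under these two components differ by at least $\Delta$.
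Let $g_k=f-\sum a_if_i$ be its residual in Proposition \ref{propinit}, and put
$s_k=\phi(g_k)$. Then $|g_k|\le1+C_0$, and two coordinates of $s_k$ differ by at
least $\Delta/2$. For distinct $k,l\in\cE$ we obtain
\[
\|s_k\|^2\ge w\Delta^2/8,\qquad|\langle s_k,\one\rangle|\le C\epsilon,\qquad
|\langle s_k,s_l\rangle|\le C\epsilon.
\]
If $C_{K,w}\ge C_K/w^2$ with $C_K$ large, then $\epsilon/(w\Delta^2)$ is small.
The Gram matrix of $\one$ and the vectors $s_k/\|s_k\|$ then has all its
eigenvalues at least $1/2$. In particular, $|\cE|\le M-1$.

\smallskip\emph{Step 2: the case of $3M-3$ variables.} In this case every pair
is detected by at least $2M-2$ ordinary variables. Two applications of Lemma
\ref{grow}(b), followed by \eqref{sv}, give $\sigma_M(T_A)\ge cw\Delta^{2M-2}$.
By \eqref{suff}, this proves the last sentence of (iii).

\smallskip For the general case, let constants depend on $K$ and $w$. The norms
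$|\cdot|$ and $\|\cdot\|$ are then equivalent. From now on, unit vectors,
projections and distances refer to $\langle\cdot,\cdot\rangle$. The
\emph{volume} of a family of vectors is the square root of its Gram determinant,
and is $1$ for the empty family.

Since $4M-4\ge8$, condition \eqref{size} makes $b\Delta^2$ arbitrarily large,
and $\eta/\Delta^{2M-2}$ arbitrarily small, as $C_{K,w}$ grows. Assume the
conclusion of Proposition \ref{propref} for every variable and round. This
costs probability at most $\delta/2$, which brings the total to $2\delta$. The
construction below has a bounded number of stages, and none of its constants
depends on $C_{K,w}$. One large value of $C_{K,w}$ therefore serves throughout.

Call $(B,W)$ \emph{admissible}, with a constant $c$ that may decrease from stage
to stage, if
\begin{enumerate}
\item[(A1)] $\one\in W$, $\dim W=|B|+1$ and $U(B)\supset W[c\Delta^{|B|}]$;
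\item[(A2)] the projections $y_l$ of $s_l/\|s_l\|$ onto $W^\perp$, for
$l\in\cE\setminus B$, have volume at least $c$.
\end{enumerate}
By Step 1, $(\emptyset,\R\one)$ is admissible. We show that an admissible pair
with $W\ne\R^M$ can be enlarged. Put $a=|B|+1$, so that $1\le a\le M-1$. Say that
$k\notin B$ \emph{supplies} a unit vector $v\perp W$ if
$c\Delta^av\in U(B\cup\{k\})$.

\smallskip\emph{Step 3: transfer.} Suppose that $k$ supplies $v$, that
$l\in\cE\setminus(B\cup\{k\})$, and that $|\langle v,y_l\rangle|\ge c_1$, where
$0<c_1\le1$. We claim that after one more round, $l$ supplies some unit vector.

Let $Z=W+\R v$, and let $U'$ be the set $U(B\cup\{l\})$ after that round. We
first show that
\begin{equation}\label{support}
\max_{y\in U'}\langle y,z\rangle\ge c\Delta^a\quad\text{for every unit }z\in Z.
\end{equation}
If the projection of $z$ onto $W$ has norm at least $c_1/4$, this follows from
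(A1). Otherwise $|\langle z,s_l\rangle|\ge c_1\|s_l\|/2\ge c\Delta$. By
convexity, $U(B\cup\{k\})$ contains $c_2\Delta^az$ before the round, with $c_2>0$
independent of $z$. So $c_2\Delta^az=\phi(g)$ for some $g$ in the absolutely
convex hull of $\cH(\{l\}^c)$.

Apply Proposition \ref{propref} to variable $l$ and this $g$, identifying $G$
with the event that $X^l$ lies in one of its cells. By \eqref{fact},
\[
s\ge c\,|E[g\,g_l1_G]|
\ge c\Delta^a\big(|\langle z,s_l\rangle|-C/b\big)\ge c\Delta^{a+1}.
\]
Since $b\ge\Delta^{-2}$ and $1\le a\le M-1$, some new feature $f$ of $X^l$ has
\[
c_2\Delta^a|\langle z,\phi(f)\rangle|=|E[gf]|
\ge c\Delta^{2a}-C\eta\ge c\Delta^{2a}/2.
\]
As $\pm\phi(f)\in U'$, this proves \eqref{support}.

The projection of $U'$ onto $Z$ is compact and convex. By \eqref{support} it
contains $c\Delta^av$. A point $y\in U'$ with this projection is orthogonal to
$W$ and has $\|y\|\ge c\Delta^a$. Hence $l$ supplies $y/\|y\|$.

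\smallskip\emph{Step 4: exchange.} We find a nonempty set $I$, disjoint from
$B$, whose elements $i$ supply vectors $v_i$ such that
\begin{equation}\label{vol}
\{v_i:i\in I\}\cup\{y_l:l\in\cE\setminus(B\cup I)\}
\ \text{ has volume at least }c.
\end{equation}
By (A1) and (A2), $|B\cup\cE|\le M-1$. So an ordinary variable $k\notin B$
detects the pair associated with $W$ in Lemma \ref{grow}(a), and it supplies
some $v_k$. Let $S$ be the span of the $y_l$. Starting from $k$, we visit
variables by the following rule.

Suppose that the current variable $i$ supplies $v_i$. If
$\mathrm{dist}(v_i,S)\ge1/2$, take $I=\{i\}$ and stop. Then \eqref{vol} holds,
since deleting a vector of norm at most $1$ cannot decrease the volume.
Otherwise write the projection of $v_i$ onto $S$ as $\sum_l\Gamma_{il}y_l$. By
(A2), $|\Gamma_{il}|\le C$. Also
$\sum_l\Gamma_{il}\langle v_i,y_l\rangle\ge3/4$, so some $l\in\cE\setminus B$ has
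\[
|\Gamma_{il}|\ge1/(2M)\quad\text{and}\quad|\langle v_i,y_l\rangle|\ge c.
\]
If $l$ has not been visited, use Step 3 to obtain $v_l$, and move to $l$.

After at most $M-1$ transfers, either we have stopped or the chosen $l$ has
already been visited, possibly with $l=i$. In the second case, restrict $\Gamma$
to the visited exceptional variables. This square matrix has entries bounded by
$C$, and entries of modulus at least $1/(2M)$ along a directed cycle.

Every such matrix has a nonzero principal minor. To see this, take a shortest
cycle of nonzero entries, allowing loops. Any further nonzero entry among its
indices would give a shorter cycle. The minor on these indices is therefore, up
to sign, the product along the cycle. The matrices in question, of size at most
$M$, form a compact set. Hence some principal minor, with a nonempty index set
$I$, has modulus at least $c$.

The projection onto $S$ of the family in \eqref{vol} has volume equal to the
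modulus of this minor times the volume of the $y_l$. Projection cannot increase
volume, so \eqref{vol} holds in this case too.

\smallskip\emph{Step 5: conclusion.} Put $B'=B\cup I$ and
$W'=W+\mathrm{span}\{v_i:i\in I\}$. The unit vectors $v_i$ are orthogonal to $W$
and have volume at least $c$. So $\dim W'=|B'|+1$ and, by convexity,
\[
U(B')\supset W'[c\Delta^a]\supset W'[c\Delta^{|B'|}].
\]
The volume in (A2) for $(B',W')$ is the volume in \eqref{vol} divided by that of
the $v_i$, which is at most $1$. Thus $(B',W')$ is admissible.

After at most $M-1$ enlargements, and so at most $M^2$ rounds, we reach
$W=\R^M$. Then $|B|=M-1$, $U(B)\supset\R^M[c\Delta^{M-1}]$, and (A2) forces
$\cE\subset B$. Every pair is therefore detected by at least $M-1$ variables
outside $B$. Lemma \ref{grow}(b) and \eqref{sv} give $A\subset B^c$ with
$\sigma_M(T_A)\ge c\Delta^{2M-2}$. Now \eqref{size} and \eqref{suff} prove (iii).

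\medskip\emph{Consistency.} Under Assumption \ref{LI}, or when $K=2$, bounded
functions of some two variables have a nonsingular $R\times R$ moment matrix.
Approximating them by step functions shows that $\gamma_j>0$ for some fixed $j$.
Under Assumption \ref{PS}, the mixture is $(2M-2,\Delta)$-separated at some fixed
level for some $\Delta>0$. Since $t=o(N)$, part (ii) or (iii) applies for all
large $N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Constants depend only on $K$. It is enough to prove the two terms separately.
Let $\psi$ be the piecewise linear function with values $0,1,0,-1,0$ at
$0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. It is $4$-Lipschitz,
with $\int\psi=0$, $\int_0^{1/2}\psi=1/4$ and $\int\psi^2=1/3$.

\emph{The second term.} For $0\le w\le1/M$, let $\lambda$ give mass $w$ to $1$
and mass $(1-w)/(M-1)$ to each point $m/M$ with $1\le m<M$. Let $\lambda'$ be its
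Gauss quadrature rule with $M-1$ nodes. The nodes are distinct points of $[0,1]$
and the weights are positive. Both are continuous in $w$, including at $w=0$,
where $\lambda'=\lambda$. So the gaps between nodes and the weights are at least
$c$. The error formula for Gauss quadrature (see Gautschi \cite{Ga}) gives
\begin{equation}\label{gauss}
\Big|\int\varphi\,d(\lambda-\lambda')\Big|
\le\frac{\sup_{[0,1]}|\varphi^{(2M-2)}|}{(2M-2)!}\ \min_Q\int Q^2d\lambda,
\end{equation}
where $Q$ ranges over monic polynomials of degree $M-1$. Taking
$Q(\theta)=\prod_{m<M}(\theta-m/M)$ shows that the minimum is at most $w$.

Let $a=C\Delta\le1/2$ and
$\varphi_u(\theta)=\prod_{k\le K}(1+a\theta\psi(u_k))$ for $u\in[0,1]^K$. The
densities $p(u)=\int\varphi_u\,d\lambda$ and $p'(u)=\int\varphi_u\,d\lambda'$
have $M$ and $M-1$ components. For $C$ large and $c_K$ small, both belong to the
class in the theorem, as one sees from the cell $[0,1/2)$. By \eqref{gauss},
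$|p-p'|\le3^Kwa^{2M-2}$. Also $p'\ge2^{-K}$, so
\[
\mathrm{KL}(p,p')\le\chi^2(p,p')\le Cw^2\Delta^{4M-4}.
\]
The two error probabilities of any test sum to at least
$\frac12\exp(-N\,\mathrm{KL}(p,p'))$ (Tsybakov \cite{Ts}, Lemma 2.6). As
$\delta\le1/8$, this gives the second term.

If the product defining $\varphi_u$ runs over only $2M-3$ variables, the others
being uniform, then \eqref{gauss} gives $p=p'$. This is the example in
Proposition \ref{propid}.

\emph{The first term.} We use random signs, as in Ingster and Suslina \cite{IS}.
Let $D'=2^{j-1}$, $a=4\Delta\le1/(2M)$ and $w\le1/4$. For an array $\omega$ of
signs, put $g_{\omega,k}(v)=\sum_{i\le D'}\omega_{ki}\psi(D'v-i+1)$. Let $\xi$
give mass $2w$ to $1$ and the remaining mass to $-2w/(1-2w)$. Its moments
satisfy $\xi_1=0$ and $|\xi_i|\le4w$ for $i\ge2$. Define
\[
p_\omega(u)=\int\prod_{k\le K}\big(1+a\theta g_{\omega,k}(u_k)\big)\,d\xi(\theta).
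\]
Its two components differ by at least $a/4=\Delta$ on each set
$\{g_{\omega,k}>0\}$. Up to a null set, this is a union of cells of level $j$.

For independent uniform $\omega$ and $\omega'$, the variables
$z_k=a^2\int g_{\omega,k}g_{\omega',k}$ are independent, bounded by $1$, and
sub-Gaussian with variance proxy $a^4/D'$. Moreover,
\[
\int p_\omega p_{\omega'}
=\sum_{S\subset\{1,\dots,K\}}\xi_{|S|}^2\prod_{k\in S}z_k
\le1+2^{K+4}w^2\sum_kz_k^2.
\]
The divergence of the average of the laws $p_\omega^{\otimes N}$ from the
uniform law therefore satisfies
\[
1+\chi^2\le\prod_k\mathbb E\exp\big(2^{K+4}Nw^2z_k^2\big)
\le\big(1-2^{K+5}Nw^2a^4/D'\big)^{-K/2},
\]
whenever the last base is positive. If $N\le cD'/(w^2\Delta^4)$, then
$\chi^2\le1$, and the total variation distance is at most $1/2$. An estimator as
in the theorem requires it to be at least $1-2\delta\ge3/4$. This settles $M=2$.

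For $M\ge3$, mix each of these single-observation laws, in equal proportions,
with the equally weighted mixture of the densities
$\prod_k(1+(m/M)\psi(u_k))$, $1\le m\le M-2$. This applies the same
randomization to every observation, so it cannot increase the total variation
distance. Each added component differs from every other component by at least
$1/(8M)\ge\Delta$ on $[0,1/2)$. All weights are at least $w$ when $c_K$ is small.
The resulting laws have $M-1$ and $M$ components and belong to the class.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Each marginal is within $2\cdot2^{-j\alpha}$ of its histogram in total variation.
Take the least $j$ with $2^{-j\alpha}\le\Delta/8$. Every mixture in the class is
then $(2M-2,\Delta/2)$-separated at level $j$. Theorem \ref{main}, with
$\delta/2$ in place of $\delta$, gives the upper bounds for $\cJ=\{j\}$ and for
the default $\cJ$.

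For the lower bound, the function $ag_{\omega,k}$ has $\alpha$-H\"older constant
at most $4a(D')^\alpha$. Take the largest $j$ with $a(D')^\alpha\le1$, so that
$2^j$ has order $\Delta^{-1/\alpha}$. All the laws in the proof of Theorem
\ref{lower} then belong to the class.
\end{proof}

\end{document}
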